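# On the Download Time from Coded Distributed Storage with Heterogeneous Disks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file stored with an $(n,k)$ MDS code can be downloaded by asking all $n$ disks for their blocks and cancelling the remaining reads once $k$ have finished. Joshi, Liu and Soljanin bounded the mean response time of this fork-join system for identical exponential disks. For $k>1$, the ratio of their bounds diverges before the system saturates. We keep Poisson arrivals and allow each disk its own exponential service rate. We give an explicit quantity $U$ such that the mean response time lies between $U/10$ and $U$, for all $n$, $k$, service rates and stable loads. We then add a setup time that is shared by the tasks of a request and has any distribution with finite variance. In this model the mean response time is within a constant factor of $B+D$ and differs from it by at most $9\sqrt{BD}$. Here $B$ is the delay of a single M/G/1 queue and $D$ is an explicit term that accounts for stragglers. The formula is asymptotically exact whenever either term dominates.

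## I. Introduction

Storage clusters use erasure codes to survive disk failures at a modest cost in space. With an $(n,k)$ maximum distance separable (MDS) code, a file occupies $n/k$ times its size, and any $k$ of its $n$ blocks determine it. The same redundancy speeds up downloads, because a reader who contacts every disk can ignore the last $n-k$ replies.

Choosing a code requires knowing how much of this gain survives when requests queue. Clusters are expanded over many years, so their disks usually differ in speed. Some disks may be too slow to keep up with the requests alone, and stay useful only because cancellations shorten their queues. Each request supplies just $n-k$ cancellations, so those absorbed by slow disks are unavailable when a fast disk straggles. In this paper we determine the resulting delay up to a universal constant.

### A. Previous Work

Joshi, Liu and Soljanin [1] introduced the $(n,k)$ fork-join system with Poisson arrivals of rate $\lambda$ and identical exponential disks of rate $\mu'=k\mu$. They gave $\lambda<n\mu$ as the stability condition. Their upper bound comes from a split-merge queue and is finite only if $\lambda(H_n-H_{n-k})<\mu'$, where $H_n$ is the harmonic number. Their lower bound is
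$$\sum_{j=0}^{k-1}\frac1{(n-j)\mu'-\lambda},$$
which stays bounded as $\lambda\uparrow n\mu$ when $1<k<n$.

Later delay bounds mostly concern identical disks. Joshi, Soljanin and Wornell [2] apply the split-merge comparison to general service times. Wang et al. [3] compare with the system without cancellation, which requires $\lambda<\mu'$. Badita, Parag and Chamberland [4] obtain bounds and approximations from a tandem-queue description. The monograph [5] surveys this work.

For $k=n$, Nelson and Tantawi [6] prove the upper bound $H_n/(\mu'-\lambda)$. Baccelli, Makowski and Shwartz [7] obtain lower bounds by making the arrivals deterministic. Schol, Vlasiou and Zwart [8] show that deterministic arrivals give the leading term as $n\to\infty$.

The closest work on unequal disks is by Gao, Iravani and Perry [9], who study stability. They show that if no disk has more than a fraction $1/k$ of the total service rate, the system is stable for $\lambda<\sum_i\mu_i/k$. Xiang et al. [10] bound the delay with unequal disks under a different policy, which contacts only $k$ of them. We know of no earlier delay bounds for unequal disks and general $k$ that are tight up to a constant.

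### B. Our Contributions

We assume Poisson arrivals, first-come first-served disks and instantaneous cancellation.

For exponential service with arbitrary rates, Theorems 1 and 2 show that the mean response time $T$ satisfies $U/10\le T\le U$ at every stable load. Computing $U$ takes one convex minimization in a single variable.

Theorem 3 adds a setup time of finite variance that is common to the tasks of a request. This covers shifted exponential service with a common shift, as well as the correlated model of [1]. The theorem determines $T$ up to a constant factor, and with vanishing relative error when one of its two terms dominates.

Section II defines the quantities in our bounds. Section III treats exponential disks, and Section IV adds setup times. Section V concludes.

## II. Preliminary Concepts

### A. Capacity of the Slowest Disks

Order the service rates as $0<\mu_1\le\dots\le\mu_n$, and put $r=n-k$. For $1\le j\le k$, the $r+j$ slowest disks must supply at least $j$ blocks of every download. Define
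$$M_j=\sum_{i=1}^{r+j}\mu_i,\qquad \lambda^*=\min_{1\le j\le k}\frac{M_j}{j}.$$
For $0<\lambda<\lambda^*$, let
$$g_j=M_j-j\lambda,\qquad g=\min_j g_j,\qquad b=\frac1{\lambda^*-\lambda}=\max_j\frac{j}{g_j},\qquad \beta_i=(\mu_i-\lambda)^+. \tag{1}$$

Let $q=\max\{1,\#\{i>r:\mu_i\le\lambda\}\}$. We call disks $1,\dots,r+q$ the *core*, and write $F$ for the set of remaining disks. Every $i\in F$ has $\beta_i>0$. Since $g_{j+1}-g_j=\mu_{r+j+1}-\lambda$, we have $g=g_q$.

For $c>0$ and $j=q+\#\{i\in F:c\beta_i<1\}$, the same increments give
$$q+\sum_{i\in F}(1-c\beta_i)^+=cg+j-cg_j. \tag{2}$$
For $c=b$ the right side is at most $bg$. Hence
$$bg\ge1,\qquad q+\#\Big\{i\in F:\beta_i<\frac1{2b}\Big\}\le2bg. \tag{3}$$

### B. Role of Single-Server Queues

An M/G/1 queue with service time $X$ and $\lambda E[X]<1$ has mean waiting time
$$\frac{E[X^2]}{2(1/\lambda-E[X])}, \tag{4}$$
by the Pollaczek–Khinchin formula.

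If $\mu_i>\lambda$, the stationary response time of an M/M/1 queue with service rate $\mu_i$ is exponential with rate $\beta_i$. If arrivals are instead evenly spaced (D/M/1), it is exponential with rate $\theta_i$, the positive root of
$$\theta_i=\mu_i(1-e^{-\theta_i/\lambda}).$$
We set $\theta_i=0$ when $\mu_i\le\lambda$.

For $\mu_i>\lambda$ and $z=\theta_i/\lambda$, we have $\beta_i/\theta_i=1/(1-e^{-z})-1/z$. This function has derivative $z^{-2}-(2\sinh(z/2))^{-2}>0$, and increases from $1/2$ to $1$. Also $z$ decreases with $\lambda$, because $z/(1-e^{-z})=\mu_i/\lambda$. Therefore
$$\beta_i\le\theta_i\le2\beta_i,\quad\text{and }\theta_i/\beta_i\text{ increases with }\lambda\text{ on }(0,\mu_i). \tag{5}$$

Our bounds are stated in terms of
$$U(\lambda)=\min_{x\ge0}\Big\{x+\frac1g\sum_{i=r+1}^ne^{-\beta_ix}\Big\},\qquad D(\lambda)=\min_{x\ge0}\Big\{x+\frac1g\sum_{i=r+1}^ne^{-\theta_ix}\Big\}. \tag{6}$$
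They satisfy
$$D\le U\le2D,\qquad b\le U. \tag{7}$$

The first two inequalities follow from (5). For the third, note that $\sum_{i=r+1}^{r+j}\beta_i\le g_j$ for every $j$. Indeed, for $j\le q$ the sum is either zero or equal to $\mu_{r+1}-\lambda\le g_1$ with $q=1$, and for $j>q$ both sides have the same increments. Using $g\le g_j$ and $e^{-y}\ge1-y$, the expression minimized in $U$ is at least $x+(j-xg_j)/g_j=j/g_j$.

## III. The Heterogeneous $(n,k)$ Fork-join System

We describe the system by a recursion, prove the upper and lower bounds, and then discuss what they say about the choice of code.

### A. System Model

**Definition 1 (Heterogeneous $(n,k)$ fork-join system).** Jobs arrive as a Poisson process of rate $\lambda$. Each job places one task in the first-come first-served queue of each of $n$ disks. Service times are independent, and exponential with rate $\mu_i$ at disk $i$. When $k$ tasks of a job have finished, the job leaves and its other $r$ tasks are cancelled.

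Let $A_t$ be the gap between the arrivals of jobs $t-1$ and $t$, and let $S_{i,t}$ be the service times. Write $R_t$ for the response time of job $t$. Write $W_{i,t}$ and $R_{i,t}$ for the waiting time and the total time of its task at disk $i$. Then
$$\begin{aligned}
W_{i,t}&=(R_{i,t-1}-A_t)^+, & V_{i,t}&=W_{i,t}+S_{i,t},\\
R_t&=\text{the }(r+1)\text{th largest of }V_{1,t},\dots,V_{n,t}, & R_{i,t}&=\min(V_{i,t},R_t).
\end{aligned}\tag{8}$$
At least $r+1$ of the $R_{i,t-1}$ tie for the maximum, and so do at least $r+1$ of the $W_{i,t}$. Thus $R_t\ge\max_iW_{i,t}$, and no task is cancelled before it starts. Let $C_{i,t}=\mathbf 1\{V_{i,t}\le R_t\}$ indicate that a task finishes. Almost surely $\sum_iC_{i,t}=k$.

We also use (8) with *general gaps*. These are i.i.d., integrable and independent of the service times, and may be negative.

The recursion is monotone, so Loynes' construction [11] applies. Start at job $-N$ with all waiting times zero. As $N\to\infty$, the waiting and response times increase to stationary limits, and we put $T=E[R_0]\in[0,\infty]$. If $T<\infty$, the limits satisfy (8).

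For $k\ge2$, to *delete* a disk means to remove it and keep $r$ fixed, which gives an $(n-1,k-1)$ system. By induction in (8), deletion does not increase any $R_t$.

**Lemma 1 (Completion identity).** Consider general gaps, in a system that is started empty or is stationary with $T<\infty$. For every nondecreasing, locally Lipschitz $\psi$,
$$\mu_iE[\psi(R_{i,t})-\psi(W_{i,t})]=E[C_{i,t}\psi'(R_{i,t})].$$

*Proof.* Condition on the waiting times of job $t$ and on its service times at the other disks. Let $Z$ be the $r$th largest of the $V_{l,t}$ with $l\ne i$, and put $Z=\infty$ if $r=0$. Then $Z\ge W_{i,t}$ and $R_{i,t}=\min(V_{i,t},Z)$. Almost surely, $C_{i,t}=\mathbf 1\{V_{i,t}<Z\}$. Both conditional expectations therefore equal
$$\int_{W_{i,t}}^Z\mu_i\psi'(y)e^{-\mu_i(y-W_{i,t})}\,dy.\qquad\square$$

The next lemma pools the slowest disks. Related pooled comparisons appear in [9], [12].

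**Lemma 2 (Pooled queue).** For general gaps and each $1\le j\le k$, $T$ is at least the mean response time of a single-server queue with the same gaps and independent Erlang service times having $j$ phases of rate $M_j$. In particular, with Poisson arrivals, $T=\infty$ if $\lambda\ge\lambda^*$, and otherwise
$$T\ge\frac j{M_j}+\frac{\lambda j(j+1)}{2M_jg_j}\ge\frac{j+1}{2g_j}. \tag{9}$$

*Proof.* Start empty, and put $Z_t=M_j^{-1}\sum_{i\le r+j}\mu_iR_{i,t}$, so that $Z_t\le R_t$. Let $\tau\le R_t$ be the $j$th smallest of $V_{1,t},\dots,V_{r+j,t}$, and set
$$G_t=\sum_{i\le r+j}\mu_i\big(\min(V_{i,t},\tau)-W_{i,t}\big)^+.$$

Condition on all gaps and on the service times of earlier jobs. Then $G_t$ is the hazard accumulated by these $r+j$ tasks, run without cancellation, up to their $j$th completion. The hazard accumulated until each successive completion is a unit exponential, independent of the past. Hence the $G_t$ are i.i.d. sums of $j$ unit exponentials, independent of the gaps.

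Since $\sum_{i\le r+j}\mu_i(R_{i,t}-W_{i,t})\ge G_t$, convexity of the positive part gives
$$Z_t\ge(Z_{t-1}-A_t)^++G_t/M_j.$$
With equality, this is the single-server recursion, which proves the comparison. The first inequality in (9) follows from (4). The second follows from $M_j=g_j+j\lambda$ and $j\ge(j+1)/2$. $\square$

### B. Bounds on the Mean Response Time

**Theorem 1 (Upper Bound on Mean Response Time).** In the system of Definition 1, for every $\lambda<\lambda^*$,
$$T\le U(\lambda)=\min_{x\ge0}\Big\{x+\frac1g\sum_{i=n-k+1}^ne^{-(\mu_i-\lambda)^+x}\Big\}.$$
If instead all gaps equal $1/\lambda$, then $T\le D(\lambda)$.

*Proof.* We combine a quadratic drift argument in the manner of Kingman [13] with the inequality $R\le x+(R-x)^+$. The latter was used for maxima by Lai and Robbins [14], and a related device is used for storage in [10].

Start empty at job $0$. All moments are then finite, and $R_{i,t}$ increases stochastically with $t$. Fix $t\ge1$ and $x\ge0$, and let $\psi_1(y)=(y-x)^+$ and $\psi_2=\psi_1^2/2$. For every $y$,
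$$\lambda E[\psi_2(y)-\psi_2(y-A_t)]\ge E[\psi_1(y-A_t)].$$
This is an equality for exponential gaps, and follows from convexity for constant gaps. Applying Lemma 1 first to $\psi_2$ and then to $\psi_1$, we get
$$\begin{aligned}
\lambda E[C_{i,t}\psi_1(R_{i,t})]
&=\lambda\mu_iE[\psi_2(R_{i,t})-\psi_2(W_{i,t})]\\
&\ge\lambda\mu_iE[\psi_2(R_{i,t-1})-\psi_2(R_{i,t-1}-A_t)]\\
&\ge\mu_iE[\psi_1(W_{i,t})]\\
&=\mu_iE[\psi_1(R_{i,t})]-E[C_{i,t}\mathbf 1\{R_{i,t}>x\}].
\end{aligned}$$
Summing over the disks gives
$$E\sum_i(\mu_i-\lambda C_{i,t})(R_{i,t}-x)^+\le E\sum_iC_{i,t}\mathbf 1\{R_{i,t}>x\}. \tag{10}$$

For $y<R_t$, the set $P_y=\{i:R_{i,t}>y\}$ consists of the $r$ cancelled tasks and some number $j\ge1$ of tasks that finish. Therefore
$$\sum_{i\in P_y}(\mu_i-\lambda C_{i,t})\ge M_j-j\lambda\ge g.$$
Integrating over $x<y<R_t$ shows that the left side of (10) is at least $gE(R_t-x)^+$.

The sum on the right of (10) equals $(|P_x|-r)^+$, which is at most $\#\{i>r:R_{i,t}>x\}$. Each $R_{i,t}$ is at most the response time at disk $i$ without cancellation. So $\Pr(R_{i,t}>x)$ is at most $e^{-\beta_ix}$ for Poisson arrivals, and at most $e^{-\theta_ix}$ for constant gaps. Now use $E[R_t]\le x+E(R_t-x)^+$ and let $t\to\infty$. $\square$

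**Remark 1.** Together with Lemma 2, this shows that $T<\infty$ exactly when $\lambda<\lambda^*$. For $k=1$, the bound equals the exact value $1/(\sum_i\mu_i-\lambda)$.

The lower bound (9) does not account for stragglers among the fast disks. The next lemma shows that each such disk either uses up cancellations or raises $T$. Its proof averages out the arrivals by conditional Jensen, as in [7], and also averages out the other disks.

**Lemma 3 (Cost of one disk).** Consider general gaps with mean $1/\lambda$, and suppose $T<\infty$, $k\ge2$ and $\mu_i>\lambda$. Let $\delta_i=1-E[C_{i,0}]$, and let $T^-$ be the mean response time after disk $i$ is deleted. Then
$$e^{-1-\theta_iT}\le\frac{\mu_i}{\beta_i}\,\delta_i+\theta_i(T-T^-).$$

*Proof.* Drop the subscript from $\mu_i,\theta_i,\delta_i$. Put $d=1/\lambda$, $\rho=\lambda/\mu$ and $u=T^-+1/\theta$. Define
$$h(y)=\min(1,e^{\theta(y-u)})-\rho e^{-\theta u},\qquad \phi(y)=\int_0^yh,\qquad f=\phi-h/\mu.$$
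The function $h$ is nondecreasing, and $0<h<1$ on $[0,\infty)$. On that half-line, $\phi$ is therefore increasing and $f'\le1$. For an exponential $S$ of rate $\mu$, integration by parts gives $E[f(w+S)]=\phi(w)$.

Let $\mathcal S$ be generated by all the service times of disk $i$. In the stationary system, set
$$Y_t=E[R_{i,t}\mid\mathcal S],\qquad \bar W=E[W_{i,0}\mid\mathcal S],\qquad L=\bar W+S_{i,0}-Y_0\ge0.$$
Lemma 1 with $\psi(y)=y$ gives $E[L]=\delta/\mu$. The variable $\bar W$ depends only on $(S_{i,t})_{t<0}$, so it is independent of $S_{i,0}$. Jensen's inequality gives $\bar W\ge(Y_{-1}-d)^+$. Hence
$$E\phi\big((Y_{-1}-d)^+\big)\le E\phi(\bar W)=Ef(Y_0+L)\le Ef(Y_0)+\delta/\mu.$$
Since $Y_{-1}$ and $Y_0$ have the same law,
$$\delta\ge E\Big[h(Y_0)-\mu\int_{(Y_0-d)^+}^{Y_0}h\Big]. \tag{11}$$

The equation for $\theta$ gives $\int_{-d}^0h=0$. As $h$ is nondecreasing, $\int_{y-d}^0h\ge0$ for $0\le y\le d$. So (11) remains true with lower limit $Y_0-d$. Moreover,
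$$h(y)-\mu\int_{y-d}^yh=(1-\rho)e^{-\theta u}-p(y-u),$$
where
$$p(z)=\mu\int_{z-d}^z\min(1,e^{\theta w})\,dw-\min(1,e^{\theta z}).$$

For $z\le0$ we have $p(z)=0$. For $z>0$ we have $p(z)\le\mu d-1=(1-\rho)/\rho$. We also have $p(z)\le\theta z$, because $p'(z)\le\mu(1-e^{-\theta d})=\theta$. Averaging these two bounds with weights $\rho$ and $1-\rho$ gives $p(z)\le(1-\rho)(1+\theta z)^+$ for all $z$. Thus
$$\frac{\delta}{1-\rho}\ge e^{-1-\theta T^-}-\theta E(Y_0-T^-)^+.$$

Finally, the response time without disk $i$ is at most $R_0$ and is independent of $\mathcal S$. So $E[R_0\mid\mathcal S]\ge\max(Y_0,T^-)$, and hence $E(Y_0-T^-)^+\le T-T^-$. The lemma follows from $T^-\le T$ and $1-\rho=\beta_i/\mu_i$. $\square$

To sum Lemma 3 over the disks, we must control the differences $T-T^-$. We do so by passing to a subsystem in which all of them are small.

**Lemma 4 (Cost of all disks outside the core).** Consider general gaps with mean $1/\lambda$, where $0<\lambda<\lambda^*$, and suppose $T<\infty$. Then $F$ has a partition into sets $F_1,F_2$ such that
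$$\sum_{i\in F_1}\frac{\beta_ie^{-\theta_iT}}{1+\beta_iT}\le\frac{e^2}{e-1}\,g,\qquad \sum_{i\in F_2}\frac{e^{-\theta_iT}}{\theta_i}\le e^2T. \tag{12}$$

*Proof.* For $K\subseteq F$, let $T_K\le T$ be the mean response time after deleting the disks in $F\setminus K$. Put $c_i=e^{-2-\theta_iT}/\theta_i$. Choose $K=F_1$ to maximize $\sum_{i\in K}c_i-T_K$, and let $F_2=F\setminus F_1$.

Comparison with $K=F$ gives $\sum_{i\in F_2}c_i\le T-T_{F_1}\le T$. This is the second inequality.

For $i\in F_1$, comparison with $K=F_1\setminus\{i\}$ gives $T_{F_1}-T_{F_1\setminus\{i\}}\le c_i$. From now on, work in the subsystem formed by the core and $F_1$. Lemma 3 and $T_{F_1}\le T$ give
$$\delta_i\ge\frac{e-1}{e^2}\,\frac{\beta_i}{\mu_i}\,e^{-\theta_iT},\qquad i\in F_1. \tag{13}$$

Let $v=\min(T,1/\lambda)$. By Lemma 1 and stationarity, each core disk satisfies
$$E[C_{i,0}]=\mu_iE[R_{i,-1}-W_{i,0}]=\mu_iE\min(R_{i,-1},A_0)\le\mu_iv.$$
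Every job has $r$ cancellations, and the core has $r+q$ disks. Therefore
$$\sum_{i\in F_1}\delta_i=\sum_{i\le r+q}E[C_{i,0}]-q\le M_qv-q\le gv.$$
Combining this with (13) and $\mu_iv=(\lambda+\beta_i)v\le1+\beta_iT$ proves the first inequality. $\square$

**Theorem 2 (Lower Bound on Mean Response Time).** In the system of Definition 1, for every $\lambda<\lambda^*$,
$$T\ge U(\lambda)/10.$$

*Proof.* Theorem 1 gives $T<\infty$. Put $s_i=\beta_iT$. Taking $c=2T$ in (2) and using (9), we obtain
$$q+\sum_{i\in F}(1-2s_i)^+\le2gT-1. \tag{14}$$

Let $a(s)=e^{-6s}-(1-2s)^+$. We claim that for $s>0$,
$$a(s)\le e^{-2-2s}\min\Big\{\frac{3s}{1+s},\frac1{2s}\Big\}. \tag{15}$$
For $s\ge1/2$, this follows from
$$e^{2-4s}\le\frac1{4s-1}\le\frac1{2s}\le1\le\frac{3s}{1+s}.$$
On $[0,1/2]$, the function $a$ is convex with $a(0)=0$ and $a(1/2)=e^{-3}$. So $a(s)\le2se^{-3}\le2se^{-2-2s}$ there, and $2s$ is at most the minimum in (15).

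Since $\theta_iT\le2s_i$, inequalities (12) and (15) give
$$\sum_{i\in F_1}a(s_i)\le\frac{3gT}{e-1},\qquad\sum_{i\in F_2}a(s_i)\le1.$$
Adding these to (14) yields
$$\sum_{i>r}e^{-6\beta_iT}\le\Big(2+\frac3{e-1}\Big)gT.$$
The choice $x=6T$ in (6) now gives $U\le\big(8+\frac3{e-1}\big)T<10T$. $\square$

### C. Download Time vs. Storage Space Trade-off

A disk that reads a whole file at rate $\mu$ reads one block at rate $k\mu$. Evaluating $U$ for $k=1,\dots,n$ thus gives the delay at each storage level $n/k$, up to the factor $10$, for any collection of exponential disks. The delay splits into two parts.

**Corollary 1.** In the system of Definition 1 with $\lambda<\lambda^*$, let $x^*$ be the smallest $x\ge0$ such that $\sum_{i>r}\beta_ie^{-\beta_ix}\le g$. Then
$$\max\{b/2,\;x^*/10\}\le T\le x^*+2b.$$

*Proof.* The point $x^*$ attains the minimum defining $U$, so $U\ge x^*$. The lower bounds follow from (9) and Theorem 2. For the upper bound, use $e^{-\beta x}\le(1-b\beta)^++b\beta e^{-\beta x}$ and (2) with $c=b$. They give $\sum_{i>r}e^{-\beta_ix^*}\le2bg$. $\square$

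The term $b$ measures congestion at the bottleneck disks. The term $x^*$ measures the wait for stragglers. Neither the total rate nor the slowest rate determines these terms.

For the identical disks of [1], we have $\mu_i=\mu'=k\mu$ and $\lambda^*=n\mu$. If $\lambda\ge\mu'$, then $U=1/(n\mu-\lambda)$. If $\lambda<\mu'$, put $\beta=\mu'-\lambda$, so that $g=r\mu'+\beta$. Then
$$U=\begin{cases}k/g,&k\beta\le g,\\[2pt] \big(1+\ln(k\beta/g)\big)/\beta,&k\beta>g.\end{cases}$$

For example, take $n=10$, $k=5$, $\lambda=1$ and $\mu=1/8$, a case plotted in [1]. The upper bound of [1] does not apply, and its lower bound is about $1.32$. Theorem 1 and (9) give $2.72\le T\le4$. At light loads the bounds of [1] can be numerically closer than ours, since they are exact as $\lambda\to0$.

## IV. Generalizing the Service Distribution

### A. Shifted and Correlated Service Times

Measured download times are often modelled as shifted exponentials [2], [5], and the tasks of one job may be correlated. We capture both effects by giving job $t$ the service time $\Delta_t+S_{i,t}$ at disk $i$. The *setup times* $\Delta_t\ge0$ are i.i.d., have finite variance, and are independent of the arrivals and of the $S_{i,t}$. Arrivals remain Poisson with rate $\lambda$.

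When $\lambda(E[\Delta]+1/\lambda^*)<1$, define
$$\nu=\frac{\lambda}{1-\lambda E[\Delta]}<\lambda^*,\qquad B=E[\Delta]+\frac1{\lambda^*}+\frac{E[(\Delta+1/\lambda^*)^2]}{2(1/\nu-1/\lambda^*)}.$$
By (4), $B$ is the mean response time of an M/G/1 queue with arrival rate $\lambda$ and service time $\Delta+1/\lambda^*$.

**Theorem 3 (Mean Response Time with Setup Times).** The mean response time $T$ of this system is finite if and only if $\lambda(E[\Delta]+1/\lambda^*)<1$. In that case, with $D=D(\nu)$,
$$-6\sqrt{BD}\le T-(B+D)\le9\sqrt{BD} \tag{16}$$
and
$$\frac{B+D}{11}\le T\le\frac{11}2(B+D). \tag{17}$$

*Proof.* Subtract $\Delta_t$ from the response time of job $t$ and from the total times of its tasks. The resulting variables satisfy (8) with the general gaps $A_t-\Delta_{t-1}$. The mean response time of this reduced system is $T_0=T-E[\Delta]$.

For these gaps, the waiting time in the pooled queue of Lemma 2 is that of an M/G/1 queue whose service time is $\Delta$ plus an independent Erlang variable. Take $j$ with $M_j/j=\lambda^*$. If the stated condition fails, this queue is unstable and $T=\infty$. Otherwise, (4) and Jensen's inequality give $T\ge B$.

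Assume the condition from now on. The reduced gaps have mean $1/\nu$, and we evaluate all quantities of Section II at rate $\nu$. Dropping $\Delta$ from the numerator of (4) shows that (9) holds for every $j$, with $T_0$ and $\nu$ in place of $T$ and $\lambda$. Expanding the definition of $B$ gives
$$B=E[\Delta]+\frac1{2\lambda^*}+\frac b2\big(\nu\lambda^*E[\Delta^2]+2\nu E[\Delta]+1\big). \tag{18}$$
Together with (7), this shows that $b\le2\min(B,D)$.

*Upper bound.* Fix $0<\varepsilon<1$ and let $\nu'=\nu+\varepsilon/b<\lambda^*$. Primes refer to the system (8) with constant gaps $1/\nu'$ and the same $S_{i,t}$. Start both systems empty at job $0$, and define
$$Q_0=0,\qquad Q_t=(Q_{t-1}+\Delta_{t-1}+1/\nu'-A_t)^+.$$

We claim that $R_{i,t}\le Q_t+R'_{i,t}$ in the reduced system. This holds at $t=0$. If it holds at $t-1$, then $W_{i,t}\le Q_t+W'_{i,t}$. The rest of (8) is monotone and commutes with adding a common constant, so the claim holds at $t$. Theorem 1 now gives
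$$T\le E[\Delta]+E[Q]+D',$$
where $Q$ has the stationary law of $Q_t$. By (4),
$$E[Q]=\frac b{2\varepsilon}\big(\nu\nu'E[\Delta^2]+2\nu E[\Delta]+\nu/\nu'\big).$$
Comparing with (18) gives $E[\Delta]+E[Q]\le B/\varepsilon$.

It remains to bound $D'$. We have $b'=b/(1-\varepsilon)$. We also have $g'\ge(1-\varepsilon)g$, because $j/b\le g_j$ for every $j$. By (3) at rate $\nu'$, at most $2b'g'$ indices $i>r$ have $\beta_i'<1/(2b')$. Every other $i>r$ satisfies
$$\beta_i=\beta_i'+\frac\varepsilon b\le\kappa\beta_i',\qquad\text{where }\kappa=\frac{1+\varepsilon}{1-\varepsilon}.$$
For these indices, (5) gives $\theta_i\le\kappa\theta_i'$. Let $x$ attain the minimum in $D$. Using $\kappa x$ in the definition of $D'$ yields
$$D'\le\kappa x+2b'+\frac{\sum_{i>r}e^{-\theta_ix}}{(1-\varepsilon)g}\le\kappa D+2b'=\frac{2(D+b)}{1-\varepsilon}-D.$$
Minimizing over $\varepsilon$, we obtain
$$T\le\big(\sqrt B+\sqrt{2(D+b)}\big)^2-D=B+D+2b+\sqrt{8B(D+b)}.$$
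Since $b\le2\min(B,D)$, the last two terms total at most $(4+\sqrt{24})\sqrt{BD}<9\sqrt{BD}$. This proves the upper bound in (16). The upper bound in (17) follows from $2\sqrt{BD}\le B+D$.

*Lower bounds.* We now know that $T_0<\infty$, so (12) holds for $T_0$. The proof of Theorem 2 uses only (9) and (12), and therefore gives $T_0\ge U/10\ge D/10$. With $T\ge B$, this proves the lower bound in (17).

The lower bound in (16) follows from $T\ge B$ if $D\le36B$. It is also immediate if $D>36B$ and $T_0\ge D$. So suppose that $D>36B$ and $T_0<D$.

Put $z=2b\ln(8+4D/b)\ge2b$, and use $x=T_0+z$ in the definition of $D$. By (3), the core disks and the disks with $\beta_i<1/(2b)$ contribute at most $2b$. Every other disk has $\theta_i\ge\beta_i\ge1/(2b)$, so
$$\frac{1+\beta_iT_0}{\beta_i}\,e^{-\theta_iz}\le(2b+D)e^{-z/(2b)},\qquad \theta_ie^{-\theta_iz}\le\frac{e^{-z/(2b)}}{2b}.$$
By (12) and $bg\ge1$, these disks contribute at most
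$$\Big(\frac{e^2}{e-1}+\frac{e^2}2\Big)(2b+D)e^{-z/(2b)}\le8(2b+D)e^{-z/(2b)}=2b.$$
Therefore
$$D-T_0\le z+4b\le2b\ln(60+30D/b)\le4B\ln(60+15D/B).$$
The last step uses $b\le2B$ and the fact that $b\ln(60+30D/b)$ increases with $b$.

With $y=D/B>36$, we conclude that
$$B+D-T\le B\big(1+4\ln(60+15y)\big)\le6B\sqrt y=6\sqrt{BD}.$$
The second inequality holds at $y=36$, and its right side has the larger derivative from there on. $\square$

**Remark 2.** In [1, Sec. IV-C], correlation is modelled by a weighted sum of a common exponential and an independent one. When both weights are positive, this is a case of Theorem 3. The formula proposed there omits the queueing caused by the common part. For $k<n$, it is finite at some loads at which Theorem 3 shows that $T=\infty$.

### B. Asymptotically Exact Regimes

By (16), $T/(B+D)\to1$ along any sequence of stable systems in which $B/D$ tends to $0$ or to $\infty$. The code, the rates, the load and the setup distribution may all vary along the sequence. Both cases occur already for identical disks.

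**Corollary 2.** Let all disks have rate $\mu'=k\mu$.

1. Suppose $\Delta=0$ and $\lambda<\mu'$, and write $\beta,\theta$ for the common values of $\beta_i,\theta_i$. Along any sequence with $k\beta/g\to\infty$,
$$T\sim\frac1\theta\ln\frac{k(\mu'-\lambda)}{(n-k+1)\mu'-\lambda}.$$
2. Fix $\mu$, a setup distribution with $E[\Delta]>0$, and $c<1$. As $n\to\infty$, $T/B\to1$ uniformly over $k\le cn$ and over all stable loads.

*Proof.* In the first case, eventually $D=(1+\ln(k\theta/g))/\theta$, while $B\le b\le1/\beta$. By (5), $B/D\to0$ and $D\sim\theta^{-1}\ln(k\beta/g)$.

In the second case, $D\le k/g$. This equals $b$ if $\nu\ge\mu'$, and is otherwise at most $1/(r\mu)\le b/(1-c)$. By (18),
$$\frac Bb\ge(\lambda^*-\nu)E[\Delta]+\frac{\nu\lambda^*E[\Delta^2]}2\ge\min\Big\{\lambda^*E[\Delta],\ \frac{(\lambda^*)^2E[\Delta^2]}2\Big\}.$$
The right side tends to infinity, since $\lambda^*=n\mu$. So $D/B\to0$ uniformly. $\square$

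For $k=n$ and a fixed load, the first statement agrees with the leading term in [8].

## V. Concluding Remarks

### A. Major Implications

For Poisson requests and exponential disks of arbitrary speeds, one explicit formula gives the mean download time within a factor of $10$ throughout the stability region. It separates congestion at the slowest group of disks from the wait for stragglers among the others. A shared setup time changes the congestion term and raises the effective arrival rate, but leaves this structure intact.

### B. Future Perspectives

We have not optimized the constants, and the best possible factor in Theorem 2 is unknown. Our proofs use memorylessness of the disk-specific part of the service time, so they do not cover setup times that differ between disks or general independent service times. Codes that are not MDS also remain open, since their requests do not end with a fixed number of cancellations.
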